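# Robust Appointment Scheduling, One Job at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mittal, Schulz and Stiller (2014) showed that robust appointment scheduling has a closed-form optimal solution when the job order is fixed, processing times range over intervals, costs are linear, and idle time has a uniform price. We give a short proof by induction on the number of jobs. The last job is removed, and its price of delay is added to that of its predecessor. One inequality between the two instances yields both the cost of the closed-form schedule and its optimality. No analysis of the worst-case scenarios of a schedule is needed, and no linear program. For the same model with a changeable job order, we include a short proof of the known fact that Smith's rule is a 2-approximation.

**Keywords and phrases** Robust Optimization, Appointment Scheduling, Closed-form Solution

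## 1 Introduction

A clinic has to announce its appointments before it knows how long each treatment will take. A generous time slot may leave the facility idle, which causes *underage* cost. A tight slot may delay the patients who come next, which causes *overage* cost. In the robust model of Mittal, Schulz and Stiller [5], only an interval is known for each duration, and the planner minimizes the total cost in the worst case.

The main theorem of [5] concerns a fixed order of jobs and linear costs with a common underage coefficient. It states that an explicit *balanced schedule* is optimal, and it gives the cost of that schedule. The formula fits on one line, but its proof takes ten lemmas. The source of the difficulty is that a delay spills over to later jobs, so a worst case appears to be a property of the whole sequence.

The last job, however, has no successor to disturb. We start there and work backwards. This paper offers the following.

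**A Short Proof of the Closed Form.** In the worst case, the last job costs a constant plus a penalty for starting before or after a certain target time. This penalty can be handed to the preceding job. What remains is an instance of the same problem with one job fewer, and the theorem follows by induction. The complete argument consists of the two displayed calculations (2) and (3).

**Two By-products.** The same reduction shows that the optimal schedule is unique. With one change, it also covers job-dependent underage coefficients, provided that their ratios to the sums of the remaining overage coefficients are non-decreasing along the sequence.

**Ordering.** The second main result of [5] is a constant-factor approximation for the case of a changeable order, obtained there with factor $2+\epsilon$ through a knapsack-type problem. To make the treatment of both results self-contained, we derive the factor 2 by an exchange argument. Better factors are known.

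### Related Work

The model, the balanced schedule and the theorem are due to Mittal, Schulz and Stiller [5]. They bound the cost of a schedule from above by charging each delay to the job that caused it. To prove optimality, they pass to extremal scenarios, constrain the worst cases of an optimal schedule by perturbation and splicing arguments, and count tight constraints in a linear program.

The closest later work is that of Schulz and Udwani [6], who allow job-dependent and convex piecewise linear costs. For linear costs, they show that the all-short and the all-long scenario are worst cases of an optimal schedule, derive further inequalities, and solve the resulting linear program. This gives the closed form whenever the underage coefficients do not decrease too sharply. We therefore regard Proposition 8 below as a new proof in their setting, not as a new result.

For convex costs, [6] also contains a more direct argument. It compares a candidate with an arbitrary schedule by splitting the sequence at an index chosen from the partial sums of their differences. This is the shortest earlier lower-bound argument that we know. A proof along these lines still has two halves: one determines the worst-case cost of the candidate, and the other finds a scenario for each competitor in which it costs at least as much.

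The reduction given here replaces both halves. It needs neither the charging bound nor a choice of scenario, and it produces the formula instead of requiring it in advance. Its ingredients have precedents. The balancing calculation for a single job is in [5] and [6, Section 2.1]. The idea that a late start is priced by the sum of all remaining overage coefficients underlies [5, Lemma 3] and [6, Lemma 4]. What we add is the merging step, Lemma 6, which we have not seen in the literature. We do not treat convex costs.

For the ordering problem, Smith's rule [7] has guarantee $(\sqrt3+1)/2$ by the work of Stiller and Wiese [8], and guarantee 1.137 by the method of Höhn and Jacobs [3]. An approximation scheme follows from [8, 4]. These consequences are pointed out in [5]. A modified ratio rule achieves 1.0604 [6]. We do not reprove these sharper bounds.

## 2 The Scheduling and Ordering Problems

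An instance consists of an underage coefficient $u>0$ and $n$ jobs. Job $i$ has an overage coefficient $o_i>0$ and an interval $[\underline p_i,\overline p_i]$ of non-negative processing times. A *scenario* is a vector $P=(p_1,\dots,p_n)$ with $p_i\in[\underline p_i,\overline p_i]$ for all $i$. We write $x^+=\max(x,0)$, $\Delta_i=\overline p_i-\underline p_i$, and $o_{\ge i}=o_i+\dots+o_n$.

Let the jobs be served in the order $1,\dots,n$. A *schedule* is a real vector $A=(A_1,\dots,A_{n+1})$ with $A_1=0$. It assigns the time $a_i=A_{i+1}-A_i$ to job $i$. We put no sign restriction on the $a_i$. They turn out to be non-negative in the optimal schedule, so the results also hold with this restriction.

In scenario $P$, the completion times are
$$C_0=0,\qquad C_i=\max(A_i,C_{i-1})+p_i ,$$
and the cost of job $i$ is
$$\max\bigl(u(A_{i+1}-C_i),\;o_i(C_i-A_{i+1})\bigr)=u(A_{i+1}-C_i)^+ + o_i(C_i-A_{i+1})^+ .$$
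The cost $F(A)$ of a schedule is the maximum, over all scenarios, of the total cost of the jobs.

The *robust appointment scheduling problem* is to minimize $F(A)$. In the *robust appointment scheduling and ordering problem*, the order of the jobs is chosen as well. We prove the two main results of [5] for this model.

▶ **Theorem 1.** *For a fixed job order, an optimal schedule and its cost are given by explicit formulas.*

▶ **Theorem 2.** *Serving the jobs by non-decreasing $\Delta_i/o_i$, with the optimal schedule for that order, is a 2-approximation for the scheduling and ordering problem.*

## 3 Scheduling with a Fixed Job Order

▶ **Definition 3** ([5]). For $i=1,\dots,n$, let
$$b_i=\frac{u\,\underline p_i+o_{\ge i}\,\overline p_i}{u+o_{\ge i}},\qquad v_i=\frac{u\,o_{\ge i}\,\Delta_i}{u+o_{\ge i}} .$$
The *balanced schedule* $A^B$ is the schedule with $a_i=b_i$ for all $i$.

These numbers are the solution of
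$$u\,(b_i-\underline p_i)=v_i=o_{\ge i}\,(\overline p_i-b_i), \tag{1}$$
and we use nothing else about them. The precise form of Theorem 1 is the following statement, which is Theorem 5 of [5].

▶ **Theorem 4.** *Every schedule $A$ satisfies $F(A)\ge v_1+\dots+v_n$, and equality holds for $A=A^B$.*

Given a schedule $A$, put $T=A_{n+1}-b_n$. This is the time at which the last job should ideally start.

▶ **Lemma 5.** *If job $n$ starts at time $S$, then its largest possible cost is $v_n+u(T-S)^+ + o_n(S-T)^+$.*

**Proof.** The underage term is largest at $\underline p_n$, and the overage term at $\overline p_n$. By (1) and $o_{\ge n}=o_n$,
$$\max\bigl(u(A_{n+1}-S-\underline p_n),\;o_n(S+\overline p_n-A_{n+1})\bigr)=v_n+\max\bigl(u(T-S),\;o_n(S-T)\bigr). \tag{2}$$
◀

Job $n-1$ now faces two due dates: its own, $A_n$, and the target $T$ of its successor. We keep only the later one.

For $n\ge2$, define the *reduced instance* by deleting job $n$ and replacing $o_{n-1}$ by $o_{n-1}+o_n$. Let $F'$ be its cost function. The sums $o_{\ge i}$ with $i<n$ do not change, so neither do $b_i$ and $v_i$.

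▶ **Lemma 6.** *Let $n\ge2$, $M=\max(A_n,T)$ and $A'=(A_1,\dots,A_{n-1},M)$. Then $F(A)\ge v_n+F'(A')$, with equality if $T=A_n$.*

**Proof.** Fix $p_1,\dots,p_{n-1}$. In both instances, jobs $1,\dots,n-2$ have the same costs, and job $n-1$ ends at the same time $C$. Job $n$ starts at $S=\max(A_n,C)$, and $p_n$ affects no other job. By Lemma 5, the worst choice of $p_n$ makes jobs $n-1$ and $n$ together cost $v_n$ plus the left-hand side of
$$
\begin{aligned}
&u\bigl[(A_n-C)^+ +(T-S)^+\bigr]+o_{n-1}(C-A_n)^+ +o_n(S-T)^+\\
&\qquad\ge\; u\,(M-C)^+ +(o_{n-1}+o_n)(C-M)^+ .
\end{aligned}
\tag{3}
$$
Inequality (3) holds because the bracket equals $\max(S,T)-C=(M-C)^+$, while $C-A_n$ and $S-T$ are both at least $C-M$. If $T=A_n$, it is an equality, since then $(C-A_n)^+=(S-T)^+=(C-M)^+$.

The right-hand side of (3) is the cost of job $n-1$ under $A'$ in the reduced instance. Add the costs of the earlier jobs and maximize over $p_1,\dots,p_{n-1}$. ◀

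**Proof of Theorem 4.** For $n=1$, apply Lemma 5 with $S=0$, noting that $T=0$ for $A^B$. For $n\ge2$, Lemma 6 and induction give
$$F(A)\;\ge\; v_n+F'(A')\;\ge\; v_n+(v_1+\dots+v_{n-1}).$$
If $A=A^B$, then $T=A_n$ and $A'$ is the balanced schedule of the reduced instance, so both inequalities are equalities. ◀

This completes the proof of the main theorem. The rest of this section gives the two by-products.

▶ **Corollary 7.** *The balanced schedule is the only optimal schedule.*

**Proof.** For $n=1$, this follows from Lemma 5. Let $n\ge2$ and let $A$ be optimal. By the last display, $A'$ is optimal, and hence balanced by induction.

Take $p_i=\overline p_i$ for all $i<n$. Under $A'$, job $i$ is then late by $\sum_{j\le i}(\overline p_j-b_j)\ge0$. In the reduced instance, this scenario therefore costs $\sum_{j<n}o_{\ge j}(\overline p_j-b_j)=F'(A')$. Since $F(A)=v_n+F'(A')$, inequality (3) must be tight for it. Here $S=C\ge M$, so the two sides of (3) differ by $o_{n-1}(M-A_n)+o_n(M-T)$. It follows that $A_n=T=M$, and $A$ is balanced. ◀

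▶ **Proposition 8** (cf. [6]). *Let job $i$ have its own underage coefficient $u_i>0$, and suppose that $u_i/o_{\ge i}$ is non-decreasing in $i$. Then Theorem 4 holds with $u_i$ in place of $u$ in Definition 3.*

**Proof.** Lemma 5 holds with $u_n$ in place of $u$, and the reduced instance inherits the hypothesis. It remains to replace (3). This time take
$$M=(1-\lambda)A_n+\lambda T,\qquad \lambda=\frac{o_n}{o_{n-1}+o_n}.$$
The hypothesis gives $\lambda u_{n-1}\le u_n$. The left-hand side of (3) becomes
$$K=u_{n-1}(S-C)+u_n(T-S)^+ +o_{n-1}(C-A_n)^+ +o_n(S-T)^+ ,$$
a sum of four non-negative terms. From $A_n\le S$ and $C\le S$ we get
$$
\begin{aligned}
u_{n-1}(M-C)&\le u_{n-1}(S-C)+\lambda u_{n-1}(T-S)\le K,\\
(o_{n-1}+o_n)(C-M)&=o_{n-1}(C-A_n)+o_n(C-T)\le K .
\end{aligned}
$$
Thus $K$ is at least the cost of job $n-1$ in the reduced instance. If $T=A_n$, then $M=A_n$ and $(T-S)^+=0$, and the two are equal as before. So the conclusion of Lemma 6 holds for this $M$, and the induction is unchanged. ◀

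## 4 Scheduling and Ordering

We return to a common underage coefficient $u$. For an order $\pi$, let $\Theta_i$ be the sum of the overage coefficients of job $i$ and of all jobs served after it. By Theorem 4, the best schedule for $\pi$ costs
$$F(\pi)=\sum_{i=1}^n\Delta_i\,f(\Theta_i),\qquad\text{where } f(x)=\frac{ux}{u+x}.$$
On $[0,\infty)$, the function $f$ is increasing and concave, and $f(0)=0$.

As observed in [5], this is a single-machine problem in reversed time. Job $i$ occupies the interval $I_i=[\Theta_i-o_i,\Theta_i]$, and jobs served later lie further to the left. We use a standard device from machine scheduling, in the spirit of the mean busy times of Goemans [2], and replace $f(\Theta_i)$ by the average of $f$ over $I_i$:
$$G(\pi)=\sum_{i=1}^n\frac{\Delta_i}{o_i}\int_{I_i}f(x)\,dx .$$

▶ **Lemma 9.** *Every order $\pi$ satisfies $G(\pi)\le F(\pi)\le 2\,G(\pi)$. Every order by non-decreasing $\Delta_i/o_i$ minimizes $G$.*

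**Proof.** For $x\in I_i$, concavity and monotonicity give $\frac{x}{\Theta_i}f(\Theta_i)\le f(x)\le f(\Theta_i)$. The average of $x$ over $I_i$ is $\Theta_i-o_i/2\ge\Theta_i/2$. This proves the first claim.

For the second, write $\rho_i=\Delta_i/o_i$, and let $i$ and $j$ be adjacent jobs with $\rho_i\ge\rho_j$. Together they contribute
$$\rho_j\int_{I_i\cup I_j}f+(\rho_i-\rho_j)\int_{I_i}f$$
to $G$. Swapping them changes neither $I_i\cup I_j$ nor the interval of any other job. As $f$ is increasing, the contribution is smallest when $I_i$ lies on the left, that is, when $i$ is served after $j$. Hence any order can be sorted into a given order of non-decreasing ratios by adjacent swaps that do not increase $G$. ◀

**Proof of Theorem 2.** Let $\sigma$ be an order by non-decreasing $\Delta_i/o_i$, and let $\pi^*$ be an optimal order. By Lemma 9,
$$F(\sigma)\le 2\,G(\sigma)\le 2\,G(\pi^*)\le 2\,F(\pi^*).$$
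The algorithm consists of sorting the jobs and evaluating the numbers $b_i$, so it runs in polynomial time. ◀

Mittal, Schulz and Stiller ask whether an optimal order can be found in polynomial time. Gmeiner and Schulz [1] show that this question is equivalent to the corresponding one for the airplane refueling problem, and we do not settle it here.
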